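# The Worst-Case Time and Memory for the Emergence of Grammatical Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Sequential Model of Wechsler, Shearer and Erk, the $g$th grammatical relation is expected to end up expressing the $g$th most likely message. Fix $n\ge2$ relations and message probabilities $p_1>\dots>p_I>0$ with $I>n$, and put $\kappa_n=\prod_{g\le n}p_g/(p_g-p_{g+1})$. Over start values that are at most $M$, and at least 1 for the expected pairings, the worst-case settling time is $M^{\kappa_n+o(1)}$ as $M\to\infty$. A forgetting schedule shared by all relations can lower the exponent to $\kappa_{n-1}$ and no further. A constant memory $M^\mu$ with $\mu<\kappa_{n-1}$ prevents settling in the worst case. Giving later relations longer memories brings the exponent arbitrarily close to 1. For one family of nearly equal message probabilities, the settling time is doubly exponential in $n$ even when every start value is 1.

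## 1 Many relations, one memory

A language has to assign meanings to its subject, its object and any further grammatical relations. How long does that take, if speakers learn only by reinforcement?

Wechsler, Shearer and Erk (2025), henceforth WSE, give an encouraging answer for a single relation. They prove that it comes to express the most likely message. Their simulations indicate that a bad start only delays this outcome, and that forgetting speeds it up. They then introduce a Sequential Model for any number of relations, and remark that forgetting is easily added to it. They give no theorem for that model.

Here we determine how much of the encouraging answer survives. The obstacle is that a relation cannot learn its message while an earlier relation is still expressing that message. While it waits, it accumulates evidence for a wrong message. Forgetting can erase that evidence, but it also erases the trace of the right message, which is out of use.

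We fix the message probabilities and take the worst case over start values of size at most $M$, with $M$ large. Without forgetting, the settling time is a power of $M$ whose exponent has one factor for each relation (Section 3). Under Zipf's law the exponent for $n$ relations is $(n+1)!$. Forgetting that is shared by all the relations can remove the last factor, but no others, however cleverly it is scheduled (Section 4.1). There is also a sharp threshold for the length of a constant memory. Under Zipf's law it is $M^{n!}$, and below it the expected grammar never emerges from the worst start. The whole product disappears if later relations have slightly longer memories than earlier ones (Section 4.2).

Finally, we give message probabilities for which the same obstacle arises from equal start values (Section 5). All proofs are in the Appendices.

## 2 Components of the model

### 2.1 A production algorithm

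There are $n\ge2$ grammatical relations $GR_1,\dots,GR_n$ and $I\ge n+1$ messages $m_1,\dots,m_I$, with probabilities $p_1>\dots>p_I>0$. A *cell* is a pair $(g,i)$ of a relation and a message. After $k$ utterances it has a count $c_{gi}(k)>0$. Each relation also has a parameter $\alpha_g\ge0$. The Harley-Roth-Erev formula is

$$x_{gi}(k)=\frac{c_{gi}(k)}{N_g(k)},\qquad N_g(k)=c_{g1}(k)+\dots+c_{gI}(k)+\alpha_g. \tag{1}$$

Utterance $k+1$ is produced as follows.

**Step 1. Select a message.** The speaker draws $m_i$ with probability $p_i$.

**Step 2. Select a relation.** She considers $GR_1,GR_2,\dots$ in order, accepts $GR_g$ with probability $x_{gi}(k)$, and stops at the first acceptance. If she accepts $GR_g$, we say that the cell $(g,i)$ is *used* at step $k$.

**Step 3. Update.** The count of the used cell, if there is one, increases by a payoff $w_g(k)$.

With all payoffs equal to 1, this is the Sequential Model of WSE (their Appendix B). We call that case *no forgetting*.

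### 2.2 Forgetting

WSE model forgetting by multiplying the old counts and $\alpha$ by a factor $\nu\le1$ before adding 1. Since (1) depends only on ratios, it is equivalent to leave the old counts alone and divide the current and all later payoffs by $\nu$. We use this second description.

A *schedule* is any rule that determines payoffs $w_g(k)\ge1$, nondecreasing in $k$, from the first $k$ utterances. It may depend on all the parameters of the model. It is *shared* if $w_g(k)$ does not depend on $g$.

We say that $GR_g$ has *memory* $L\ge1$ if $w_g(0)=1+1/L$ and its payoff is multiplied by $1+1/L$ after each use of $GR_g$. After any other utterance the payoff may be multiplied by the same factor or left unchanged. This is the forgetting factor $\nu=L/(L+1)$. The definition covers discounting at every utterance, at every phrasal utterance, or only at uses of the relation itself.

### 2.3 Start values and settling

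In the *ranked grammar*, $GR_g$ expresses $m_g$. The *settling time* $T$ is the least $k$ such that $x_{gg}(k')\ge0.9$ for all $g\le n$ and all $k'\ge k$. If there is no such $k$, then $T=\infty$.

A start has *scale* $M$ if all the $c_{gi}(0)$ and $\alpha_g$ are at most $M$, and $c_{gg}(0)\ge1$ for every $g$. The exponents that will matter are

$$\lambda_g=\frac{p_g}{p_g-p_{g+1}},\qquad \kappa_g=\lambda_1\lambda_2\cdots\lambda_g. \tag{2}$$

In Sections 3 and 4, $n$ and the $p_i$ are fixed, and $\varepsilon>0$ is arbitrary. There, *with high probability* means with probability tending to 1 as $M\to\infty$, uniformly over the starts and schedules in question.

### 2.4 Relation to other work

A single relation is well understood. WSE's convergence proof follows Beggs (2005). The exponent $\lambda_1$ reflects the familiar power-law growth of the weaker color in an urn (see Janson 2006). Lamberton, Pagès and Tarrès (2004) and Lamberton and Pagès (2008) analyze the conflict between speed and reliability for a single two-armed learner. The device of growing payoffs appears in that work, and the martingale estimates of our Appendix A are of a standard kind. Shearer (2025) proves that sequential reinforcement learning converges to an optimal system in Lewis signaling games.

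Delays that compound along a chain underlie lower bounds for policy gradient methods (Li et al. 2021), dual averaging (Wu, Xu and Yao 2021), and follow-the-regularized-leader and fictitious play (Anagnostides et al. 2026). We borrow that general idea. Those bounds concern other algorithms, on specially built games or decision processes. Forgetting has been proposed as a remedy for accumulated inertia by Barrett and Zollman (2009) and by Cai et al. (2024). What is new here is an exact exponent for every strictly ranked message distribution, together with the exact amount that shared forgetting can save. Graded memory is a version of the separation of time scales (Borkar 1997).

## 3 The Sequential Model without forgetting

### 3.1 A shifted start

Imagine a language in which the subject of *pour* expresses the liquid and the object expresses the container. Speakers now become most interested in the pourer. In the ranked grammar the pourer takes over the subject, and the liquid moves to the object. We represent the old language by the *shifted start*:

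$$c_{g,g+1}(0)=M,\qquad c_{gg}(0)=1,\qquad c_{gi}(0)=1/M\ \text{ otherwise},\qquad \alpha_g\le1. \tag{3}$$

Each relation has $M$ tokens of its old meaning and one token of its new meaning.

### 3.2 The exact exponent

**Theorem 1 (Settling Time without Forgetting).** *Suppose there is no forgetting. Then with high probability*

*a) $T\le M^{\kappa_n+\varepsilon}$ from any start of scale $M$,*

*b) $T\ge M^{\kappa_n-\varepsilon}$ from the shifted start.*

See Appendices B and C for the proof.

Why a product? The new meaning of the subject overcomes a lead of $M$ tokens in about $M^{\lambda_1}$ utterances. Until then the subject expresses $m_2$ almost every time, so $m_2$ hardly ever reaches the object. The object meanwhile collects about $M^{\lambda_1}$ tokens of $m_3$. Overcoming that lead takes $(M^{\lambda_1})^{\lambda_2}$ utterances, and so on.

For Zipf's law, $p_i\propto1/i$, we have $\lambda_g=g+1$ and $\kappa_n=(n+1)!$. Rapid growth is not special to that law. From $1-p_{g+1}/p_g\le\log(p_g/p_{g+1})$ and the inequality of arithmetic and geometric means,

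$$\kappa_n\ge\left(\frac{n}{\log(p_1/p_{n+1})}\right)^n. \tag{4}$$

Thus $\kappa_n\ge2^n$ unless $m_{n+1}$ is more than $e^{n/2}$ times rarer than $m_1$.

## 4 The Sequential Model with forgetting

### 4.1 Shared forgetting saves one relation

One might hope that forgetting would shorten every link of the chain. In the worst case it can shorten only the last one.

**Theorem 2 (The Limits of Forgetting).** *The following hold with high probability.*

*a) Under any shared schedule, $T\ge M^{\kappa_{n-1}-\varepsilon}$ from the shifted start.*

*b) Suppose every relation has memory $M^\mu$, for a fixed $\mu>\kappa_{n-1}$. Then $T\le M^{\min(\mu,\kappa_n)+\varepsilon}$ from any start of scale $M$, and $T\ge M^{\min(\mu,\kappa_n)-\varepsilon}$ from the shifted start.*

*c) Suppose every relation has the same memory $L$, where $1\le L\le M^\mu$ for a fixed $\mu<\kappa_{n-1}$. Then $T=\infty$ from the shifted start. In fact $x_{nn}(k)\le M^{-1/2}$ for every $k$.*

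See Appendices B and C for the proof.

By a) and b), the best worst-case exponent over all shared schedules is $\kappa_{n-1}$, and WSE's constant forgetting factor comes arbitrarily close to it. With optimal shared forgetting, $n$ relations have the exponent that $n-1$ relations have with none.

The reason is that the single token in cell $(n,n)$ must be remembered until $GR_{n-1}$ releases $m_n$. Any shared forgetting strong enough to hurry the earlier relations also erases that token.

The table gives some values. Its first two rows use message probabilities from WSE's simulations. The entries are exponents for large $M$, and are not predictions for a particular $M$.

| Message probabilities | $n$ | No forgetting ($\kappa_n$) | Best shared forgetting, and memory threshold ($\kappa_{n-1}$) |
|---|---|---|---|
| .60, .30, .10 | 2 | 3 | 2 |
| .45, .40, .15 | 2 | 14.4 | 9 |
| Zipf | 3 | 24 | 6 |
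| Zipf | 4 | 120 | 24 |

### 4.2 Graded memory improves the model

This explanation suggests a repair. Each relation should remember a little longer than its predecessor takes to settle.

**Theorem 3 (Graded Memory).** *The following hold with high probability.*

*a) Suppose $GR_g$ has memory $M^{\mu_g}$, for fixed $1<\mu_1<\dots<\mu_n$. Then $T\le M^{\mu_n+\varepsilon}$ from any start of scale $M$.*

*b) Under any schedule, shared or not, $T\ge M^{1-\varepsilon}$ from the shifted start.*

See Appendices B and C for the proof. Since $\mu_n$ can be close to 1, graded memory is essentially optimal. It requires knowledge of the scale $M$, but not of the message probabilities.

## 5 Equal start values

The shifted start is biased, and some of its counts are very small. The obstacle can also arise when every start value is 1. Take $I=n+1$, all $c_{gi}(0)=1$, all $\alpha_g=0$, and

$$p_1=(1+n^{-14})\,p_2,\qquad p_i=(1+n^{-7})\,p_{i+1}\quad(2\le i\le n). \tag{5}$$

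**Theorem 4 (Equal Start Values).** *For the model (5), the following hold with probability tending to 1 as $n\to\infty$.*

*a) Without forgetting, $x_{11}(k)\ge0.9$ for all $k\ge\exp(2n^{17})$, but*
$$\exp(n^{7n+5})\le T\le\exp(n^{7n+11}).$$

*b) Under a shared schedule with memory $L=\exp(n^{7n-2})$, we have $T=\infty$.*

See Appendix D for the proof. Here the subject hesitates between $m_1$ and $m_2$, and so withholds a share of $m_2$ from the object. That is enough for the object to adopt $m_3$, and each later relation amplifies the error. Part b) shows that even a doubly exponential memory can then be too short.

## 6 Conclusion

In the Sequential Model, the exponents of the worst-case delays multiply. Shared forgetting removes just one factor, and a common memory below a sharp threshold makes the delay permanent. Memories that lengthen along the sequence of relations remove the product. None of this contradicts WSE's theorems, but it limits how far their findings on speed extend beyond one relation.

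We have not treated the boundary case $\mu=\kappa_{n-1}$. Theorem 4 concerns specially chosen probabilities, large $n$, and in part b) a single memory length. We do not know whether Zipf's law with equal start values behaves in the same way.

# Appendices

## A Estimates for one relation

The *rate* at which $m_i$ reaches $GR_g$ is

$$q_{gi}(k)=p_i\prod_{h<g}\bigl(1-x_{hi}(k)\bigr).$$

Given the past, cell $(g,i)$ is used at step $k$ with probability $q_{gi}(k)x_{gi}(k)$. We treat $\alpha_g$ as the count of an extra message whose rate is 0.

Fix a number $t^0\ge\max_gN_g(0)$ and define

$$t_g(k)=t^0+\sum_{l<k}w_g(l),\qquad \tau_g(k_0,k)=\sum_{k_0\le l<k}\frac{w_g(l)}{N_g(l)},\qquad \rho_{gi}(k_0,k)=\sum_{k_0\le l<k}q_{gi}(l)\frac{w_g(l)}{N_g(l)}.$$

Then $N_g$ is nondecreasing and $N_g\le t_g$. If $GR_g$ has memory $L$, then

$$\frac{N_g(k)-N_g(0)}{L}\le w_g(k)\le1+\frac{t_g(k)+1}{L}. \tag{6}$$

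Indeed, $L(w_g(k)-w_g(0))$ is the sum of the payoffs $w_g(l)$ over the steps $l<k$ after which the payoff was multiplied. These steps include every use of $GR_g$.

For a given cell, write $u(l)=w_g(l)/c_{gi}(l)$, and let $\xi(l)$ indicate its use at step $l$. Call $[k_0,k)$ *gentle* for the cell if

$$u(l)^2+\sum_{k_0\le m<l}\xi(m)u(m)^2\le20\quad\text{for every }l\in[k_0,k).$$

Suppose $w_g\le2c_{gi}(k_0)$ throughout the interval. Then $u^2\le4$, and at a use

$$u^2\le6c_{gi}(k_0)\left(\frac1{c_{gi}}-\frac1{c_{gi}+w_g}\right).$$

The sum over uses therefore telescopes to at most 6. Such an interval is gentle, and so is the union of two consecutive intervals of this kind.

**Lemma 1.** *Fix a cell, a finite stopping time $k_0$, and $K\ge20$. With probability at least $1-e^{-K}-80/K^2$, both of the following hold:*

$$c_{gi}(k)\le c_{gi}(k_0)\,e^{\rho_{gi}(k_0,k)+K}\quad\text{for all }k\ge k_0, \tag{7}$$

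$$c_{gi}(k)\ge c_{gi}(k_0)\,e^{\rho_{gi}(k_0,k)-K}\quad\text{whenever }[k_0,k)\text{ is gentle}. \tag{8}$$

**Proof:** The conditional mean of $c_{gi}(l+1)$ is $c_{gi}(l)(1+q_{gi}w_g/N_g)$. Hence $c_{gi}e^{-\rho_{gi}}$ is a positive supermartingale, and the maximal inequality gives (7).

For (8), the process $\sum\xi u-\rho_{gi}$ is a martingale. Stop it just before the first step that violates gentleness, which is known before that step is taken. Its second moment is then at most 20. By Kolmogorov's inequality it stays within $K/2$ of zero, except with probability $80/K^2$. Since $\log(1+u)\ge u-u^2/2$,

$$\log\frac{c_{gi}(k)}{c_{gi}(k_0)}\ge\sum\xi u-10\ge\rho_{gi}(k_0,k)-K.\qquad\blacksquare$$

**Lemma 2.** *Suppose $c_{gi}(k_0)\ge1$, that $q_{gi}\ge q>0$ on $[k_0,k)$, and that the inequality in (8) holds at $k$. Write $t=t_g(k)$. Then*

$$\tau_g(k_0,k)\le\frac{\log t+K}{q},\qquad N_g(k)\ge\frac{q\,(t-t_g(k_0))}{\log t+K}. \tag{9}$$

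*Suppose also that $t\ge2t_g(k_0)$, that $q_{gj}\le q'\le q$ on $[k_0,k)$, and that (7) holds for cell $(g,j)$. Then*

$$x_{gj}(k)\le t_g(k_0)\;t^{-(1-q'/q)}\;\frac{2e^{2K}(\log t+K)}{q}. \tag{10}$$

**Proof:** We have $t\ge c_{gi}(k)\ge e^{q\tau_g-K}$ and $\tau_g\ge(t-t_g(k_0))/N_g(k)$. These give (9). Next,

$$c_{gj}(k)\le t_g(k_0)e^{q'\tau_g+K}\le t_g(k_0)e^{2K}t^{q'/q}.$$

Divide by the lower bound for $N_g(k)$. $\blacksquare$

**Lemma 3.** *Let $J$ be a set of messages containing $i$, and put $c_J=\sum_{j\in J}c_{gj}$. Then $1-c_{gi}/c_J$ is a supermartingale for as long as $q_{gi}\ge q_{gj}$ for all $j\in J$.*

**Proof:** With $y=c_{gi}/c_J$, the conditional mean increment of $y$ is

$$\frac{w_g}{c_J+w_g}\Bigl(q_{gi}x_{gi}-y\sum_{j\in J}q_{gj}x_{gj}\Bigr).$$

This is nonnegative because $y\sum_{j\in J}x_{gj}=x_{gi}$. $\blacksquare$

**Lemma 4.** *Fix a stopping time $k_0$, a number $q>0$, and $j\ne g+1$. Consider the event that cell $(g,j)$ is used in the $H$ steps starting at $k_0$, before $q_{g,g+1}$ falls below $q$. Given the history up to $k_0<\infty$, its probability is at most*

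$$\frac{c_{gj}(k_0)}{q}\left(\frac1{c_{g,g+1}(k_0)}+\frac{\Gamma}{w_g(k_0)}\right),\qquad\Gamma=1+\log H.$$

*If $GR_g$ has memory $L$, the bound also holds with $H=\infty$ and $\Gamma=4+\log L$.*

**Proof:** Let $\xi(l)$ indicate a use of $(g,g+1)$. Until $(g,j)$ is used, its chance of use at step $l$ is at most $c_{gj}(k_0)/N_g(l)$. While $q_{g,g+1}\ge q$, this is at most $c_{gj}(k_0)/q$ times the conditional mean of $\xi(l)/c_{g,g+1}(l)$.

It remains to bound $\sum_l\xi(l)/c_{g,g+1}(l)$. The first use contributes $1/c_{g,g+1}(k_0)$. After $m$ uses the count is at least $m\,w_g(k_0)$, and $\sum_{m\le H}1/m\le1+\log H$.

With memory $L$, the count after $m$ uses is at least $w_g(k_0)\bigl(m+m(m-1)/(2L)\bigr)$. Splitting the sum at $\lceil L\rceil$ gives

$$\sum_{m\le\lceil L\rceil}\frac1m+\sum_{m>\lceil L\rceil}\frac{2L}{m(m-1)}\le4+\log L.\qquad\blacksquare$$

## B The upper bounds in Theorems 1–3

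In this appendix and the next, $t^0=(I+1)M$ and $K=\log\log M$. Thus $e^K=M^{o(1)}$, and any fixed number of applications of Lemma 1 succeed with high probability.

Say that $GR_g$ *settles by* $M^\theta$ if, for each $\delta>0$, with high probability $x_{gg}(k)\ge1-\delta$ for all $k\ge M^\theta$. This is required uniformly over starts of scale $M$.

**Proof of the upper bounds:** We apply Lemma 5 below to $g=1,\dots,n$ in turn, starting with $\theta=1$ and losing an arbitrarily small amount in the exponent each time. For Theorem 1a, use part a) throughout. For Theorem 2b, use part a) for $g<n$. For $g=n$, use part a) if $\mu>\kappa_n$ and part b) otherwise. For Theorem 3a, use part b) throughout. $\blacksquare$

**Lemma 5.** *Let $\theta\ge1$, and suppose that every relation before $GR_g$ settles by $M^\theta$.*

*a) If $GR_g$ has no forgetting, or has memory $M^\mu$ with $\mu>\theta\lambda_g$, then it settles by $M^{\theta'}$ for every $\theta'>\theta\lambda_g$.*

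*b) If $GR_g$ has memory $L=M^\mu$ with $\mu>\theta$, then it settles by $M^{\theta'}$ for every $\theta'>\mu$.*

**Proof:** Put $k_0=\lceil M^\theta\rceil$. In all cases $w_g\le2$ up to $k_0$, so $t_g(k_0)=O(M^\theta)$. With high probability, for all $k\ge k_0$ the earlier relations have $x_{hh}\ge1-o(1)$. Consequently

$$q_{gg}\ge q=p_g-o(1),\qquad q_{gj}\le q'=p_{g+1}\quad(j\ne g). \tag{11}$$

Note that $1-q'/q=1/\lambda_g-o(1)$. We work on this event, and apply Lemma 1 from $k_0$ to all cells of $GR_g$.

It suffices to find a stopping time $k_1\ge k_0$ such that, with high probability, $k_1\le M^{\theta'}$ and $1-x_{gg}(k_1)=o(1)$. By Lemma 3, $1-x_{gg}$ is a supermartingale from $k_1$ until (11) fails. The maximal inequality then keeps it below any fixed $\delta$ with high probability.

a) We may assume $\theta'<\mu$ if there is forgetting. Take $k_1=\lfloor M^{\theta'}\rfloor$. Then $w_g\le2$ up to $k_1$, so $[k_0,k_1)$ is gentle for $(g,g)$. By (10),

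$$1-x_{gg}(k_1)\le M^{\theta-\theta'/\lambda_g+o(1)}=o(1).$$

b) Fix $D>\max(\mu,\theta\lambda_g)$, and let $k_1$ be the first time that $t_g\ge M^D$. By (6), $t_g(k_1)\le3M^D$.

We show by induction that $[k_0,k_1)$ is gentle for $(g,g)$. Steps with $t_g+1\le L$ have $w_g\le2$ by (6). They form a gentle interval and contribute at most 6 to $\sum\xi u^2$.

Consider a later step $l<k_1$, and suppose $[k_0,l)$ is gentle. By (7), (8) and (11), every other count of $GR_g$ is at most $t_g(k_0)e^{2K}c_{gg}(l)$. Together with (9), this gives

$$c_{gg}(l)\ge N_g(l)M^{-\theta-o(1)}\ge t_g(l)M^{-\theta-o(1)}.$$

By (6), $w_g(l)\le3t_g(l)/L$. Hence $u(l)\le M^{\theta-\mu+o(1)}$. Over the later steps so far, $\sum\xi u\le2\sum\log(1+\xi u)=O(\log M)$. They therefore contribute $o(1)$ to $\sum\xi u^2$, which completes the induction.

Now (10) gives $1-x_{gg}(k_1)\le M^{\theta-D/\lambda_g+o(1)}=o(1)$.

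Finally, $t_g$ reaches $L$ within $\lceil L\rceil$ steps. From then until $k_1$, (6) and (9) give $w_g\ge t_g/(LM^{o(1)})$, since $N_g(0)=O(M)$ and $\mu>1$. So each step multiplies $t_g$ by at least $1+1/(LM^{o(1)})$. It follows that $k_1\le LM^{o(1)}\le M^{\theta'}$. $\blacksquare$

## C The lower bounds in Theorems 1–3

We use the shifted start. Put $r_g=p_g/p_{g+1}$, so that $\lambda_g=r_g/(r_g-1)$. For a small $\beta\in(0,1/2)$, define

$$\theta_0=1,\qquad(r_g-1)\theta_g=r_g(\theta_{g-1}-\beta)-2\beta.$$

As $\beta\to0$, $\theta_g$ increases to $\kappa_g$. We take $\beta$ small enough that $1<\theta_1<\dots<\theta_n$ and $\theta_g>\kappa_g-\varepsilon$ for every $g$. Put $k_0=0$ and $k_g=\lfloor M^{\theta_g}\rfloor$ for $g\ge1$. Let $\sigma$ be the first time at which some payoff exceeds $M^\beta$.

Call the cells other than $(g,g)$ and $(g,g+1)$ *stray*. Until a stray cell is used, each stray cell has $x_{gi}\le M^{-2}$, and so

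$$q_{g,g+1}\ge p_{g+1}(1-nM^{-2})\quad\text{for every }g. \tag{12}$$

By Lemma 4, the probability that any stray cell is used by time $M^{\kappa_n}$ is $O(M^{-1}\log M)$. In the setting of Theorem 2c, the same bound holds for all time. We may therefore assume (12), and that no stray cell is used, over these periods.

**Proof of the lower bounds:** We use Lemma 6 below.

*Theorems 1b and 2b.* Without forgetting, $\sigma=\infty$. With memory $M^\mu$, we have $\sigma>M^\mu$. In either case Lemma 6b gives $x_{nn}\le M^{-\beta}$ up to time $\min(\sigma,k_n)$, which is the required bound.

*Theorem 2a.* If $\sigma\ge k_{n-1}$, then Lemma 6a gives $c_{nn}(k_{n-1})\le M^{o(1)}$. Otherwise it gives $c_{nn}(\sigma)\le M^{o(1)}$, and $w_n(\sigma)>M^\beta$ because the schedule is shared. By Lemma 4, the probability that $(n,n)$ is used between $\sigma$ and $k_{n-1}$ is then at most $M^{-\beta+o(1)}$. In both cases, with high probability $x_{nn}(k_{n-1})\le M^{-1+o(1)}$, so $T>k_{n-1}$.

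*Theorem 2c.* Take $\beta$ small enough that $\theta_{n-1}>\mu$, and put $k^*=\lfloor\beta L\log M\rfloor-1$. Since $w_g(k)\le e^{(k+1)/L}$, we have $k^*\le\min(\sigma,k_{n-1})$. Hence $c_{nn}(k^*)\le M^{o(1)}$.

By (12) and Lemma 6b, each step before $k^*$ uses $GR_n$ with conditional probability at least $p_{n+1}/2$. The number of uses minus the sum of these probabilities is a martingale with variance at most $k^*$. Since $k^*\to\infty$, with high probability there are at least $p_{n+1}k^*/4$ uses. Using $\log(1+1/L)\ge1/(2L)$, we obtain

$$w_n(k^*)\ge M^{\beta p_{n+1}/9}.$$

Lemma 4 with $H=\infty$ shows that, with high probability, $(n,n)$ is never used after $k^*$. So $x_{nn}\le M^{-1+o(1)}$ for all time.

*Theorem 3b.* Until $(1,1)$ is used, $x_{11}\le1/M$. The probability of a use in the first $\lceil M^{1-\varepsilon}\rceil$ steps therefore tends to 0. $\blacksquare$

**Lemma 6.** *Under any schedule, with high probability the following hold for every $g\le n$:*

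*a) $c_{gg}(k)\le M^{o(1)}$ for $k\le\min(\sigma,k_{g-1})$,*

*b) $1-x_{g,g+1}(k)\le M^{-\beta}$ for $k\le\min(\sigma,k_g)$.*

**Proof:** Apply Lemma 1 to $(g,g)$ and $(g,g+1)$, from times $0$ and $k_{g-1}$. Every interval ending by $\sigma$ is gentle for $(g,g+1)$, since that cell has count at least $M$. Write $\bar k=M+k$. For $k\le\min(\sigma,k_n)$, (9) and (12) give

$$t_g(k)\le(I+1)\bar kM^\beta,\qquad\tau_g(0,k)=O(\log M),\qquad N_g(k)\ge\bar kM^{-o(1)}. \tag{13}$$

Also $1-x_{g,g+1}=x_{gg}+O(1/M)$, because no stray cell has been used.

We use induction on $g$. Part a) is trivial for $g=1$. For $g\ge2$ and $k\le\min(\sigma,k_{g-1})$, part b) for $g-1$ gives $q_{gg}\le M^{-\beta}$. Hence $\rho_{gg}(0,k)=o(1)$, and (7) gives a). This also proves b) up to time $\min(\sigma,k_{g-1})$.

Now let $k_{g-1}\le k\le\min(\sigma,k_g)$. By what we have just shown and (13), $c_{g,g+1}(k_{g-1})\ge M^{\theta_{g-1}-o(1)}$. Apply (8) to that cell, whose count at time $k$ is at most $t_g(k)$. We get

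$$p_{g+1}\,\tau_g(k_{g-1},k)\le\log\bar k-(\theta_{g-1}-\beta)\log M+o(\log M).$$

Since $q_{gg}\le p_g=r_gp_{g+1}$, (7) and (13) give

$$x_{gg}(k)\le\bar k^{\,r_g-1}M^{-r_g(\theta_{g-1}-\beta)+o(1)}\le M^{-2\beta+o(1)}.$$

The last step uses $\bar k\le2M^{\theta_g}$ and the definition of $\theta_g$. This proves b). $\blacksquare$

## D Equal start values: proof of Theorem 4

Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute. Put $a=n^{-7}$, $\delta=n^{-12}$, $K=n^2$ and $t^0=I$. All the $p_i$ are at least $1/(2n)$, and they lie within a factor $1+n^{-5}$ of one another.

The schedule is shared, so we write $t$ for $t_g$. The *level* of a time $k$ is $\log t(k)$. Let $k(s)$ be the first time whose level is at least $s$. Its level is at most $\max(s+1,\log I)$.

Define $R_0=0$ and

$$R_g=n^3\left(\frac{1+3n^{-2}}{a}\right)^g\quad(1\le g\le n+1),\qquad F_g=\frac{(1-4n^{-2})^{g-2}}{2n\,a^{g+1}}\quad(2\le g\le n).$$

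Then

$$n^{7g+3}\le R_g\le2n^{7g+3},\qquad\tfrac13n^{7g+6}\le F_g\le\tfrac12n^{7g+6}. \tag{14}$$

Apply Lemma 1 to every cell, from each of the times $k(R_g)$ and $k(2R_g)$. Apply it also to $(1,1)$ and $(1,2)$ from time 0, with $K_1=\frac13\log n$ in place of $K$. The total probability of failure is $O(1/n)+O(1/\log^2n)$. We assume that all these estimates hold.

**Proof of Theorem 4a:** Here $t(k)=k+I$ and all payoffs are 1, so Lemma 7 below applies at all times. Its part b) gives $x_{11}\ge1-n\delta$ from level $R_2\le2n^{17}$, and also $T\le e^{R_{n+1}}$. Its part c) gives $x_{nn}\le n\delta$ at a time of level at least $F_n-1$. Now use (14). $\blacksquare$

**Lemma 7.** *Up to and including the first time at which the payoff exceeds 2, the following hold:*

*a) from level $R_g$ on, $x_{gj}\le\delta$ for all $j\ge g+2$,*

*b) from level $R_{g+1}$ on, $x_{gj}\le\delta$ for all $j\ne g$,*

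*c) for $g\ge2$, $x_{g,g+1}\ge1-n\delta$ at all levels in $[2R_g,F_g]$.*

**Proof:** In this period every interval is gentle for every cell. We first restate (10) in terms of levels. Suppose that from a level $s_0=R_h$ on we have $q_{gi}\ge q\ge1/(4n)$ and $q_{gj}\le q'<q$. Then

$$x_{gj}\le\delta\quad\text{from level}\quad s_1=\frac{s_0+n^3}{1-q'/q}\quad\text{on,} \tag{15}$$

provided $s_1\le2R_{n+1}$. Indeed, at level $s\ge s_1$, (10) gives

$$\log x_{gj}\le s_0-(1-q'/q)s+\log(s+K)+O(n^2).$$

The right side decreases for $s\ge s_1$, and at $s_1$ it is $-n^3+O(n^2)$.

In particular, take $q=(1-n\delta)p_i$ and $q'=p_{i+1}$ with $i\ge2$. Then $1-q'/q\ge a(1-n^{-2})$, and $s_0=R_h$ gives $s_1\le R_{h+1}$.

a) By induction on $g$, from level $R_{g-1}$ on we have $x_{h,g+1}\le\delta$ for all $h<g$. Thus

$$q_{g,g+1}\ge(1-n\delta)p_{g+1}\quad\text{from level }R_{g-1}\text{ on.} \tag{16}$$

Apply (15) with $i=g+1$. For $g=n$, part a) is vacuous and (16) still holds.

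b) For $g=1$, apply (15) with $s_0=0$, $q=p_1$ and $q'=p_2$. This gives $s_1=n^3(1+a^{-2})\le R_2$. For $g\ge2$, induction shows that from level $R_g$ on, $q_{gg}\ge(1-n\delta)p_g$ and $q_{gj}\le n\delta p_1$ for $j<g$. Apply (15) with $i=g$.

c) We begin with the hesitation of $GR_1$. At levels $s\le a^{-2}$, the estimates with $K_1$ give

$$\log\frac{c_{11}}{c_{12}}\le a^2p_2\tau_1(0,k)+2K_1\le a^2(s+K_1)+2K_1\le2+\tfrac23\log n.$$

From level $R_1$ on, $x_{11}+x_{12}\ge1/2$ by a). Hence $x_{12}\ge1/n$ at levels in $[R_1,a^{-2}]$.

Now use induction on $g\ge2$. We know that $x_{g-1,g}\ge b$ at levels in $[A,B]$, where

$$(A,B,b)=\begin{cases}(R_1,\ a^{-2},\ 1/n)&g=2,\\(2R_{g-1},\ F_{g-1},\ 1-n\delta)&g\ge3.\end{cases}$$

Let $k$ have level $s$, with $2A\le s\le R_{n+1}$. By (16) and (9), $\log N_g(k)\ge s-O(n^2)$. Summing (7) over the cells of $GR_g$ gives $\log N_g(k)\le A+p_1\tau_g(k(A),k)+O(n^2)$. With the first part of (9), we obtain

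$$\frac{s-A-O(n^2)}{p_1}\le\tau_g(k(A),k)\le\frac{s+K}{(1-n\delta)p_{g+1}}. \tag{17}$$

Between levels $A$ and $B$ we have $q_{gg}\le(1-b)p_g$. So for $s\ge B$, (7) gives

$$\log c_{gg}(k)\le A+p_g\tau_g(k(A),k)-b\,p_g\tau_g(k(A),k(B))+O(n^2).$$

Bound the first $\tau_g$ from above and the second from below by (17), and subtract $\log N_g(k)$. The result is

$$\log x_{gg}(k)\le a(1+n^{-2})s-b(1-n^{-2})B+2A+O(n^2). \tag{18}$$

Suppose $B\le s\le F_g$. For $g=2$ we have $aF_2=bB/2$, $bB=n^{13}$ and $A\le2n^{10}$. For $g\ge3$ we have $aF_g=(1-4n^{-2})B$ and $A\le12n^{-3}B$, so the right side of (18) is at most $-n^{-2}B+24n^{-3}B+O(n^2)$. In both cases $x_{gg}\le\delta$.

For $j<g$, part b) gives $q_{gj}\le n\delta p_1$ from level $R_g$ on. By (16) and (15), with $q'=q/4$, we get $x_{gj}\le\delta$ from level $2R_g$ on. Part a) handles $j\ge g+2$. Since $B\le2R_g$, all $n$ messages other than $m_{g+1}$ have share at most $\delta$ at levels in $[2R_g,F_g]$. $\blacksquare$

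**Proof of Theorem 4b:** Put $\ell=\log L=n^{7n-2}$, $k'=k(\ell-1)$ and $k''=k(1.4\,\ell)$. By (14), $R_{n-1}=o(\ell)$ and $\ell=o(F_{n-1})$. By (6), the payoff is at most 2 before $k'$ and at most $L^{1/2}$ before $k''$. In particular, Lemma 7 applies up to $k'$.

Consider the cells

$$(h,h)\ \text{ for }h\le n-2,\qquad(n-1,n),\qquad(n,n+1).$$

Each has count at least $L^{1/2}$ at time $k'$. For all but the last, this follows from Lemma 7b, Lemma 7c and (9). For the last, it follows from (8), (16) and the lower bound in (17). So for these cells, every interval that starts by $k'$ and ends by $k''$ is gentle.

This extends part of Lemma 7 to time $k''$. The proof of b) for $g\le n-2$ uses (8) only for the cells $(h,h)$ with $h\le n-2$. Its conclusion maintains (16) for $g=n-1$. The proofs of a) and c) for $g=n-1$ then use (8) beyond $k'$ only for $(n-1,n)$. These conclusions in turn maintain (16) for $g=n$.

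In particular $q_{nn}\le n\delta p_n$ from level $2R_{n-1}$ until $k''$. Using (7) for $(n,n)$, (9) for $(n,n+1)$, and (6), we get

$$c_{nn}(k'')\le\exp\bigl(2R_{n-1}+3n\delta\ell+O(n^2)\bigr)\le L^{0.1},\qquad w_n(k'')\ge\frac{N_n(k'')-I}{L}\ge L^{0.3}.$$

It remains to check that $m_{n+1}$ continues to reach $GR_n$. Define

$$Z_h=1-x_{hh}\quad(h\le n-2),\qquad Z_{n-1}=\frac{c_{n-1,n+1}}{c_{n-1,n}+c_{n-1,n+1}}.$$

All of these are at most $n\delta$ at time $k''$. Condition on a history up to $k''$ with the properties just established. Let $\zeta$ be the first later time at which some $Z_h$ exceeds $a/(2n)$.

Before $\zeta$ we have $q_{11}=p_1$. For $2\le h\le n-2$ we have $q_{hh}\ge(1-a/2)p_h\ge p_{h+1}$, and $q_{hj}\le ap_1$ for $j<h$. Also $q_{n-1,n}\ge(1-a/2)p_n\ge p_{n+1}$. By Lemma 3, each $Z_h$ stopped at $\zeta$ is a supermartingale. Hence

$$P(\zeta<\infty)\le n\cdot\frac{n\delta}{a/(2n)}=2n^{-2}.$$

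Before $\zeta$ we also have $q_{n,n+1}\ge1/(4n)$. By Lemma 4, the probability that $(n,n)$ is used between $k''$ and $\zeta$ is at most

$$4nL^{0.1}\bigl(L^{-1/2}+(4+\ell)L^{-0.3}\bigr),$$

which tends to 0. So with probability tending to 1, $x_{nn}\le L^{-0.4}$ at all times from $k''$ on, and $T=\infty$. $\blacksquare$
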